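# An Exact Bilinear Penalty and a Generically Superlinear Interior Method for Symmetric Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior-penalty methods for programs with complementarity constraints rely on the exactness of the penalty $\pi\langle x_1,x_2\rangle$. For second-order and semidefinite cones, we show that in almost every problem no nonnegative $C^1$ penalty is exact at a minimizer where both members of a complementary pair are nonzero. Exactness is restored, for every symmetric cone, by a penalty parameter with values in the cone. Under a linear independence condition, quadratic growth for the original problem is equivalent to quadratic growth for such a bilinear penalty problem. We give an interior method that computes this parameter. For $C^\infty$ data and almost every tilt of the objective and shift of the constraints, the method converges Q-superlinearly to a strict local minimizer, with a bounded penalty and eventually one Newton step per iteration. This assumes that the iterates are bounded and that the barrier subproblems can be solved to prescribed first-order, second-order and complementarity tolerances. Strict complementarity of the pair is not required.

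**Keywords:** MPCC, symmetric cones, interior-point methods, exact penalty, superlinear convergence.

**AMS-MSC2020:** 90C30, 90C33, 90C22, 90C51.

## 1 Introduction

We consider mathematical programs with complementarity constraints (MPCCs)

$$
\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\qquad K\ni x_1\perp x_2\in K. \tag{1.1}
$$

Here $K$ is a symmetric cone in a Euclidean space $V\ne\{0\}$, and $x=(x_0,x_1,x_2)\in\mathcal X=\mathbb R^n\times V\times V$. The functions $f$ and $c:\mathcal X\to\mathbb R^m$ have locally Lipschitz second derivatives.

Products of orthants, second-order cones and semidefinite cones are symmetric. Problem (1.1) therefore covers models with friction, rank constraints or a conic lower-level program. A constraint $g(x)\in K'$, with $K'$ symmetric, is included by adding a complementary pair $(s,s')$, the equation $s=g(x)$, and the objective term $\operatorname{tr}s'$.

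For the orthant, Leyffer, López-Calva and Nocedal [9] add $\pi\langle x_1,x_2\rangle$ to the objective and apply an interior method. They obtain strongly stationary limits when $\pi$ stays bounded, and superlinear convergence near a regular solution when $\pi$ exceeds a threshold. The approach works because a finite, smooth penalty turns the degenerate problem into a regular one.

For curved cones, optimality conditions are well developed. Strong stationarity was studied by Ding, Sun and Ye [4], Ye and Zhou [19], and Wachsmuth [15]. It can hold when the KKT conditions of the inner-product formulation fail. Zhu et al. [20] showed that, for second-order cones, it coincides with the KKT conditions of a Jordan-product formulation. Liu and Pan [11] give second-order conditions for the semidefinite case.

Algorithms for curved cones are mainly of two kinds. The first uses smoothing, as in Yan and Fukushima [18] and in the Newton method of Wu, Zhang and Zhang [17], which assumes strict complementarity. The second uses augmented Lagrangians. Liang et al. [10] study convergence to KKT points of the inner-product formulation, and Hou, Peng and Ding [7] obtain M-stationary limits under an asymptotic regularity condition. We know of no earlier interior method for these cones that combines global convergence, a bounded penalty and a superlinear rate at solutions where $x_1+x_2$ may be singular.

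Our starting point is the vector of penalty parameters used in [9] to relate penalization to relaxation. Its conic counterpart is $\langle\Pi,x_1\circ x_2\rangle$, where $\Pi\in V$ and $\circ$ is the Jordan product. For curved cones this extra freedom is essential: one block of $\Pi$ acts as a multiplier and must take one particular value. We compute it by adding a single polynomial equation to the primal-dual system, which makes the enlarged system nonsingular.

Several ideas come from elsewhere. Bilinear forms that vanish on complementary pairs are studied in [6, 12], and a group parametrization of relaxed complementarity in the orthant appears in [3]. We linearize the centrality equations as in [1], and our extra equation resembles dual stabilization [16]. For the orthant, the use of second-order subproblem solutions appears in [2, 8], and genericity in [13].

Section 2 presents the method, and Section 3 studies its limit points. Section 4 proves exactness and superlinear convergence. Section 5 combines these results into the main theorem, Theorem 5.2, which makes no regularity assumption on the limit.

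## 2 An Interior-Penalty Method for Conic MPCCs

### 2.1 Notation

We regard $K$ as the cone of squares of a Euclidean Jordan algebra with unit $e$ and inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. Put $L(a)b=a\circ b$ and $P(a)=2L(a)^2-L(a^2)$. For symmetric matrices, $a\circ b=(ab+ba)/2$ and $P(a)b=aba$. A dagger denotes the pseudoinverse, and $\nabla c$ is the Jacobian. The following facts are standard [5].

**(J1)** The cone $K$ is self-dual, $L(a)$ is self-adjoint, and $P(a)K\subset K$. Each element has a spectral decomposition $\sum\alpha_iu_i$ in a Jordan frame. Its support is the sum of the $u_i$ with $\alpha_i\ne0$. For $a,b\in K$, the conditions $\langle a,b\rangle=0$, $a\circ b=0$, and orthogonality of the supports are equivalent.

**(J2)** Orthogonal idempotents $e_i$ with sum $e$ give an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, analogous to the blocks of a matrix. The projection onto $V_{ii}$ is $P(e_i)$. For $a\in V_{ii}$:

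- $L(a)$ preserves every $V_{jl}$, vanishes on it if $i\notin\{j,l\}$, and commutes with $L(b)$ for $b\in V_{jj}$, $j\ne i$.
- $P(a)$ vanishes on $V_{ii}^\perp$.
- If $a$ is positive definite in the algebra $V_{ii}$, then $L(a)$ is positive definite on every $V_{ij}$, and $P(a)$ is positive definite on $V_{ii}$.

If $V$ is simple, so is each nonzero $V_{ii}$, and $V_{ij}\neq\{0\}$ whenever $e_i,e_j\ne0$.

**(J3)** The group $G$ of linear automorphisms of $K$ is closed under adjoints and preserves invertibility. Its Lie algebra $\mathfrak g$ is spanned by the operators $L(a)$ and $[L(a),L(b)]$.

We let $G$ and $\mathfrak g$ act on pairs by

$$
g\cdot(x_1,x_2)=(gx_1,g^{-*}x_2),\qquad A\cdot(x_1,x_2)=(Ax_1,-A^*x_2).
$$

The group action preserves $K\times K$ and $\langle x_1,x_2\rangle$. For $p=(p_0,a)\in\mathbb R^n\times V$, define

$$
\Gamma(p,x)=(x_0+p_0,\ e^{L(a)}x_1,\ e^{-L(a)}x_2),\qquad J(x)p=(p_0,\ a\circ x_1,\ -a\circ x_2).
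$$

Thus $J(x)$ is the derivative of $\Gamma(\cdot,x)$ at zero.

### 2.2 The Method

We replace (1.1) by the penalty problem

$$
\text{minimize } f(x)+\langle\Pi,x_1\circ x_2\rangle\quad\text{subject to}\quad c(x)=0,\quad x_1,x_2\in K. \tag{2.1}
$$

The choice $\Pi=\pi e$ gives the usual scalar penalty.

**Example 1.** Let $V$ consist of the symmetric $2\times2$ matrices, let $S=E_{12}+E_{21}$, and take

$$
f=\|x_1-E_{11}\|^2+\|x_2-E_{22}\|^2+\langle S,x_1+x_2\rangle .
$$

Complementary pairs near $(E_{11},E_{22})$ are obtained by rotating $((1+\alpha)E_{11},(1+\beta)E_{22})$ through a common angle $\theta$. To second order,

$$f=(\alpha+\theta)^2+(\beta-\theta)^2+2\theta^2,$$

so $(E_{11},E_{22})$ is a strict local minimizer. Rotating only $E_{11}$ gives

$$
f+\pi\langle x_1,x_2\rangle=\sin2\theta+(2+\pi)\sin^2\theta .
$$

No finite $\pi$ is therefore exact. The choice $\Pi=\pi I-2S$ cancels the linear term, and Theorem 4.2 shows that it is exact for large $\pi$. □

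Define the Lagrangians

$$
\mathcal L_\Pi=f+\langle\Pi,x_1\circ x_2\rangle-\lambda^Tc,\qquad
\mathcal L_{\mu,\Pi}=\mathcal L_\Pi-\mu\log\det x_1-\mu\log\det x_2,
$$

and write $\mathcal L=\mathcal L_0$. We include $\Pi$ among the unknowns $z=(x,\lambda,\nu_1,\nu_2,\Pi)$. Given a reference value $\bar\Pi$, set

$$
F_\mu(z;\bar\Pi)=
\begin{pmatrix}
\nabla_x\mathcal L_\Pi(x,\lambda)-(0,\nu_1,\nu_2)\\
c(x)\\
x_1\circ\nu_1-\mu e\\
x_2\circ\nu_2-\mu e\\
x_1\circ x_2-\big(P(\nu_1)+P(\nu_2)\big)(\Pi-\bar\Pi)
\end{pmatrix}. \tag{2.2}
$$

The first four rows are the barrier conditions for (2.1). At the solutions of interest, $P(\nu_1)+P(\nu_2)$ vanishes exactly on the block where $\Pi$ must be computed. The last row enforces complementarity on that block and ties the other blocks to $\bar\Pi$. The Jacobian $F'$ with respect to $z$ does not depend on $\mu$.

To monitor progress we use

$$
\kappa(x,\lambda)=\max\Big\{-\tfrac{d^2}{dt^2}\mathcal L(\Gamma(tp,x),\lambda)\big|_{t=0}:\ \|p\|\le1,\ \nabla c(x)J(x)p=0\Big\},
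$$

$$
r(z)=\|F_0(z;\bar\Pi)\|+\|x_1\circ x_2\|+\kappa(x,\lambda).
$$

The number $\kappa\geq 0$ is the negative part of the least eigenvalue of a projected symmetric matrix. It is locally Lipschitz wherever $\nabla c(x)J(x)$ is onto.

> **Algorithm I: Conic Interior-Penalty Method**
>
> Choose $\delta\in(0,1)$, a nonempty compact set $W\subset V$, and positive sequences $\mu^k,\epsilon^k\to0$. For $k=1,2,\dots$:
>
> **1. Barrier step.** Choose $w^k\in W$. With $\Pi=\pi^ke+w^k$, and increasing $\pi^k>0$ as needed, find $(x^k,\lambda^k)$ such that $x_1^k,x_2^k\in\operatorname{int}K$ and
> $$\|\nabla_x\mathcal L_{\mu^k,\Pi}\|\le\epsilon^k,\qquad\|c(x^k)\|\le\epsilon^k, \tag{2.3a}$$
> $$\nabla^2_{xx}\mathcal L_{\mu^k,\Pi}[d,d]\ge-\epsilon^k\|d\|^2\quad\text{for } d\in\ker\nabla c(x^k), \tag{2.3b}$$
> $$\langle x_1^k,x_2^k\rangle\le\epsilon^k. \tag{2.3c}$$
>
> **2. Penalty reset.** Decompose $x_1^k-x_2^k=\sum\zeta_iu_i$. Let $s^k$ be the sum of the terms $|\zeta_i|u_i$ with $|\zeta_i|>(\epsilon^k)^{1/4}$. At $(x,\lambda)=(x^k,\lambda^k)$, set
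> $$\Pi=\bar\Pi=e-L(s^k)^\dagger(\nabla_{x_1}\mathcal L+\nabla_{x_2}\mathcal L),\qquad \nu_j=\nabla_{x_j}\mathcal L_\Pi .$$
>
> **3. Newton steps.** Compute
> $$\mu=\|F_0(z;\bar\Pi)\|^{1+\delta},\qquad z^+=z-F'(z;\bar\Pi)^{-1}F_\mu(z;\bar\Pi).$$
> Accept $z^+$ and repeat Step 3 if the inverse exists and has norm at most $1/\epsilon^k$, all $x_j^+,\nu_j^+$ lie in $\operatorname{int}K$, and $r(z^+)\le r(z)/2$. Otherwise pass to the next $k$.

As in [9], we leave the inner solver unspecified and assume that Step 1 is always completed. Unlike [9], we require the curvature condition (2.3b).

## 3 Global Convergence Analysis

Let $x^*$ be feasible. Denote the supports of $x_1^*,x_2^*$ by $e_1,e_2$, and put $e_0=e-e_1-e_2$. We write $[a]_{ij}$ for the corresponding Peirce components.

The space $V_{00}$ plays the role of the corner variables of [9]. The space $V_{12}$ is zero for the orthant. It is nonzero exactly when $x_1^*$ and $x_2^*$ are both nonzero in some simple factor of $V$.

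The operators $L_j=L(x_j^*)$ commute and are positive semidefinite. Their kernels are

$$
U_1=V_{00}\oplus V_{02}\oplus V_{22},\qquad U_2=V_{00}\oplus V_{01}\oplus V_{11}.
$$

In particular, $\ker(L_1+L_2)=V_{00}$. With $J=J(x^*)$ we have

$$
T:=\operatorname{range}J=\{d:\ L_2d_1+L_1d_2=0,\ [d_1]_{00}=[d_2]_{00}=0\}. \tag{3.1}
$$

For the inclusion $\supset$, take $a=(L_1+L_2)^\dagger(d_1-d_2)$.

**Definition 3.1** *MPCC-LICQ holds at $x^*$ if $\nabla c(x^*)T=\mathbb R^m$.*

**Definition 3.2** *The point $x^*$ is weakly stationary if $\nabla_x\mathcal L(x^*,\lambda^*)\perp T$ for some $\lambda^*$, that is,*

$$
\nabla_x\mathcal L(x^*,\lambda^*)=(0,\sigma_1,\sigma_2),\qquad L_1\sigma_1=L_2\sigma_2. \tag{3.2}
$$

*It is strongly stationary if, in addition, the corner multipliers $[\sigma_1]_{00}$ and $[\sigma_2]_{00}$ lie in $K$.*

For the orthant these are the usual definitions. Under MPCC-LICQ the multiplier $\lambda^*$ is unique. Note that (3.2) implies $[\sigma_1]_{01}=[\sigma_2]_{02}=0$.

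The next lemma will determine the sign of the corner multipliers.

**Lemma 3.3** *Let $V$ be simple, let $0\ne y=(y_1,y_2)\in K\times K$, and let $s,s'\in V$ be invertible. Suppose that*

$$
\langle(s,s'),A\cdot y\rangle=0,\qquad \langle(s,s'),A\cdot(A\cdot y)\rangle\ge0\qquad\text{for all }A\in\mathfrak g. \tag{3.3}
$$

*Then $s,s'\in K$.*

**Proof.** The hypotheses and conclusion are unchanged if we replace $(y,s,s')$ by $(g\cdot y,g^{-*}s,gs')$. They are also symmetric in $(y_1,s)$ and $(y_2,s')$.

Given orthogonal idempotents $u_i$ with sum $e$, and $a$ in their $(i,j)$ Peirce space with $i\neq j$, put

$$N_{ij}(a)=L(a)+2[L(a),L(u_i)]\in\mathfrak g.$$

For $b$ in the $(l,l)$ space, direct multiplication gives

$$
N_{ij}(a)b=2\delta_{il}\,a\circ b,\qquad N_{ij}(a)^*b=2\delta_{jl}\,a\circ b. \tag{3.4}
$$

Also, $N_{ij}(a)$ maps the $(i,j)$ space into the $(j,j)$ space.

*Reduction to a common frame.* After scaling by some $e^{L(b)}$, we may assume that $y_1$ is idempotent. Let $u_1$ be the support of $P(y_1)y_2$, and put $u_2=e-y_1$ and $u_3=y_1-u_1$. Since $\langle y_2,u_3\rangle=0$, the element $y_2$ has only $(1,1)$, $(1,2)$ and $(2,2)$ blocks. Its $(1,1)$ block is positive definite.

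By (3.4) and (J2), we can choose $N=N_{12}(a)$ so that $e^Ny_2$ has no $(1,2)$ block. Moreover, $N^*y_1=0$. After applying $g=e^{-N^*}$, we may therefore write $y_1=\sum\alpha_iu_i$ and $y_2=\sum\beta_iu_i$ in a common Jordan frame, again denoted by $\{u_i\}$.

*Signs.* Let $s_i=\langle s,u_i\rangle$, and let $s_{ij}$ be the off-diagonal components of $s$. Use the same notation for $s'$. Testing the equality in (3.3) with $L(u_i)$ and $N_{ij}(a)$ gives

$$
\alpha_is_i=\beta_is_i',\qquad\alpha_is_{ij}=\beta_js_{ij}'. \tag{3.5}
$$

The form $\omega(A,A')=\langle(s,s'),A\cdot(A'\cdot y)\rangle$ is symmetric, by the equality in (3.3) for $[A,A']$. It is positive semidefinite, and

$$
\omega(L(u_i),L(u_i))=2\alpha_is_i,\qquad \omega(L(u_i),N_{ij}(a))=\alpha_i\langle s,a\rangle .
$$

Suppose $\alpha_i>0$. Then $s_i\ge0$. If $s_i=0$, the Cauchy–Schwarz inequality gives $s_{ij}=0$ for every $j$, and $s$ is singular. Thus $s_i>0$, and (3.5) gives $\beta_i>0$. By symmetry, $y_1$ and $y_2$ have the same support.

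A diagonal scaling now makes $y_1=y_2$. Then (3.5) yields $(\alpha_i^2-\alpha_j^2)s_{ij}=0$, so the frame can be chosen to diagonalize $s$ as well. As before, $s_i>0$ when $\alpha_i>0$. If $\alpha_j=0$, choose $i$ with $\alpha_i>0$ and a nonzero $a$ in the $(i,j)$ space. Then

$$0\le\omega(N_{ij}(a),N_{ij}(a))=\alpha_is_j\|a\|^2 .$$

Hence $s\in K$, and $s'\in K$ follows by symmetry. □

**Theorem 3.4** *Suppose that Step 1 is executed infinitely often, and let $x^*$ be a limit point of $\{x^k\}$. Then $x^*$ is feasible. If MPCC-LICQ holds there, then $x^*$ is weakly stationary and $\kappa(x^*,\lambda^*)=0$. If, moreover, $\{\pi^k\}$ is bounded or both corner multipliers are invertible in $V_{00}$, then $x^*$ is strongly stationary.*

**Proof.** Feasibility follows from (2.3). Passing to subsequences as needed, assume $x^k\to x^*$ and $w^k\to w$. Put $y^k=(x_1^k,x_2^k)$ and

$$
B_k=\pi^k\langle x_1,x_2\rangle-\mu^k\log\det x_1-\mu^k\log\det x_2 .
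$$

The barrier Lagrangian is $\mathcal L_{w^k}+B_k$. Define

$$
\rho^k=-\nabla B_k(y^k)=\big(\mu^k(x_1^k)^{-1}-\pi^kx_2^k,\ \ \mu^k(x_2^k)^{-1}-\pi^kx_1^k\big). \tag{3.6}
$$

For $v\in\operatorname{int}K$ we have $\langle v^{-1},L(a)v\rangle=\operatorname{tr}a$. We also have $\langle v^{-1},[L(a),L(b)]v\rangle=0$, because $L(v)$ and $L(v^{-1})$ commute. Therefore $\langle\nabla B_k(y),A\cdot y\rangle=0$ for all interior $y$ and all $A\in\mathfrak g$. This identity and its derivative give

$$
\langle\rho^k,A\cdot y^k\rangle=0,\qquad\nabla^2B_k(y^k)[d,A\cdot y^k]=\langle\rho^k,A\cdot d\rangle. \tag{3.7}
$$

*Convergence of Multipliers.* By (2.3a) and (3.7),

$$J(x^k)^*\nabla_x\mathcal L_{w^k}(x^k,\lambda^k)\to0.$$

MPCC-LICQ implies that $\lambda^k$ converges to some $\lambda^*$. Since $(0,L_2w,L_1w)\perp T$, the point $x^*$ is weakly stationary. Furthermore,

$$
\rho^k\to\rho=(\sigma_1+L_2w,\ \sigma_2+L_1w),\qquad
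[\rho_j]_{00}=[\sigma_j]_{00},\qquad[\rho_1]_{01}=[\rho_2]_{02}=0. \tag{3.8}
$$

*Curvature.* Let $p=(p_0,a)\in\ker\nabla c(x^*)J$, and choose $p^k\to p$ in $\ker\nabla c(x^k)J(x^k)$. Insert $J(x^k)p^k$ into (2.3b) and use (3.7). In the limit,

$$
\nabla^2_{xx}\mathcal L_w[Jp,Jp]+\sum_j\langle\rho_j,L(a)^2x_j^*\rangle\ge0 .
$$

The left side is the second derivative of $\mathcal L_w$ along $\Gamma(tp,x^*)$, where $\mathcal L_w=\mathcal L$. Thus $\kappa(x^*,\lambda^*)=0$.

Next take any $d\in V\times V$. By MPCC-LICQ there is $p=O(\|d\|)$, uniformly for large $k$, with $(0,d)+J(x^k)p\in\ker\nabla c(x^k)$. Insert this vector into (2.3b). By (3.7), all terms except $\nabla^2B_k[d,d]$ are $O(\|d\|^2)$. Hence $\nabla^2B_k(y^k)\succeq-CI$ for a constant $C$. In particular,

$$
\langle\rho^k,A\cdot(A\cdot y^k)\rangle\ge-C\|A\cdot y^k\|^2\qquad\text{for all }A\in\mathfrak g. \tag{3.9}
$$

*Strong Stationarity.* By (3.6), the elements $\rho_1^k+\pi^kx_2^k$ and $\rho_2^k+\pi^kx_1^k$ lie in $K$. If $\pi^k$ is bounded, apply $P(e_0)$ and take limits.

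Now let $\pi^k\to\infty$ and assume that the corner multipliers are invertible. Relations (3.6)–(3.9) hold in each simple factor. We may therefore assume that $V$ is simple and $e_0\ne0$.

We have $x_1^k\to x_1^*$ and, by (3.6), $(\mu^k/\pi^k)(x_1^k)^{-1}\to x_2^*$. Consequently $x_1^k$ has spectral idempotents converging to $e_1$ and to $e_2$. These are eventually orthogonal, so $x_1^k$ also has a spectral idempotent $e_0^k\to e_0$. Put

$$
\hat y^k=(P(e_0^k)x_1^k,\ P(e_0^k)x_2^k),\qquad\tau_k=\|\hat y^k\| .
$$

Then $0<\tau_k\to0$. If $\pi^k\tau_k\to0$ along a subsequence, the argument for bounded $\pi^k$ applies with $P(e_0^k)$. Assume therefore that $1/\pi^k=O(\tau_k)$ and $\hat y^k/\tau_k\to\hat y$. The limit is a nonzero pair in $K\cap V_{00}$.

In the Peirce decomposition for $e_0^k$ and $e-e_0^k$, both $x_1^k$ and its inverse are block diagonal. Let $h^k$ be the off-diagonal block of $x_2^k$. By (3.6) and (3.8),

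$$\pi^kh^k\to-[\rho_1]_{02}.$$

Let $A$ be a linear combination of operators $L(a)$ and $[L(a),L(b)]$ with $a,b\in V_{00}$. Form $A_k\to A$ by replacing $a,b$ with $P(e_0^k)a,P(e_0^k)b$. Then

$$A_k\cdot y^k=A_k\cdot\big(\hat y^k+(0,h^k)\big)=O(\tau_k).$$

Since $A^*$ preserves $V_{02}$ and $[\rho_2]_{02}=0$,

$$
\langle\rho_2^k,(A_k^*)^lh^k\rangle=o(1/\pi^k)=o(\tau_k),\qquad l=1,2.
$$

Use $A_k$ in the first identity of (3.7) and in (3.9), divide by $\tau_k$, and take limits. This gives (3.3) in the simple algebra $V_{00}$, with $y=\hat y$ and with the corner multipliers as $s,s'$. Lemma 3.3 completes the proof. □

The bound on $\rho^k$ used only the surjectivity of $\nabla c(x)J(x)$ at the limit. By (3.6),

$$\pi\langle x_1,x_2\rangle=\mu\operatorname{tr}e-\langle\rho_1,x_1\rangle.$$

Thus increasing $\pi$ in Step 1 eventually achieves (2.3c) if the inner solutions accumulate at any point with this surjectivity property.

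The other possible behavior of the algorithm is simpler.

**Proposition 3.5** *If some execution of Step 3 never ends, its iterates converge with Q-order at least $1+\delta$. The primal limit is strongly stationary. If MPCC-LICQ holds there, then $\kappa=0$ at the limit.*

**Proof.** The residuals decrease geometrically and the inverse Jacobians are bounded. The steps are therefore summable. Their limit $z^\infty$ satisfies $F_0=0$ and $x_1\circ x_2=0$, and $F'(z^\infty;\bar\Pi)$ is nonsingular. The usual Newton estimate gives

$$\|z^+-z^\infty\|=O(\|z-z^\infty\|^2+\mu)=O(\|z-z^\infty\|^{1+\delta}).$$

At the limit, $\sigma_1=\nu_1-L_2\Pi$ and $\sigma_2=\nu_2-L_1\Pi$, with $\nu_j\in K\cap U_j$. These relations imply strong stationarity. The last assertion follows from the continuity of $\kappa$. □

## 4 Local Convergence Analysis

### 4.1 Exactness of the Penalty

Let $x^*$ be weakly stationary, and define

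$$
w^*=-(L_1+L_2)^\dagger(\sigma_1+\sigma_2). \tag{4.1}
$$

By (3.2), $L_2w^*=[\sigma_1]_{00}-\sigma_1$ and $L_1w^*=[\sigma_2]_{00}-\sigma_2$. For $\Pi=w^*+\pi e$ it follows that $\nabla_x\mathcal L_\Pi(x^*,\lambda^*)=(0,\nu_1,\nu_2)$, where

$$
\nu_1=[\sigma_1]_{00}+\pi x_2^*\in U_1,\qquad\nu_2=[\sigma_2]_{00}+\pi x_1^*\in U_2. \tag{4.2}
$$

The operators $L(\nu_j)$ and $L_j$ commute. Set

$$
Q_\pi(d)=\nabla^2_{xx}\mathcal L_\Pi(x^*,\lambda^*)[d,d]+\sum_{j=1}^2\langle d_j,L(\nu_j)L_j^\dagger d_j\rangle .
$$

A direction $d\in\ker\nabla c(x^*)$ is *critical* if $d=Jp+h$, where $h=(0,h_1,h_2)$ and

$$
h_j\in K\cap V_{00},\qquad\langle h_1,h_2\rangle=0,\qquad[\sigma_j]_{00}\circ h_j=0. \tag{4.3}
$$

**Lemma 4.1** *Let $h$ satisfy (4.3), and let $x(t)=\Gamma(tp+o(t),x^*+th)$ for $t\ge0$. Then, for every $\pi$,*

$$
\mathcal L(x(t),\lambda^*)=f(x^*)+\tfrac12t^2Q_\pi(Jp+h)+o(t^2).
$$

**Proof.** The curve satisfies the complementarity constraint, so we may expand $\mathcal L_\Pi$ in place of $\mathcal L$. Its linear term is $\sum_j\langle\nu_j,x_j(t)\rangle$. Write $p=(p_0,a)$ and $d=Jp+h$. Since $\nu_j\circ(x_j^*+th_j)=0$, the first two terms of the exponential series contribute nothing, and

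$$
\langle\nu_j,x_j(t)\rangle=\tfrac12t^2\langle L(\nu_j)a,L_ja\rangle+o(t^2).
$$

As $d_j=\pm L_ja+h_j$ and $h_j\in\ker L_j$, the last inner product equals $\langle d_j,L(\nu_j)L_j^\dagger d_j\rangle$. □

In particular, $Q_\pi$ is independent of $\pi$ on $T$ and on critical directions. There we denote it by $Q$. The condition $\kappa(x^*,\lambda^*)=0$ means that $Q\ge0$ on $T\cap\ker\nabla c(x^*)$.

We need two further observations. First, suppose MPCC-LICQ holds, $\xi(t)$ is a $C^1$ curve with $\xi(0)=x^*$, and $\nabla c(x^*)(\xi'(0)+Jp)=0$. The implicit function theorem gives a $C^1$ function $p(t)=tp+o(t)$ such that

$$
c\big(\Gamma(p(t),\xi(t))\big)=0. \tag{4.4}
$$

Second, for $x_1,x_2\in K$, let $\tilde x_1,\tilde x_2$ be the positive and negative parts of $x_1-x_2$. They are complementary, and $x_1-\tilde x_1=x_2-\tilde x_2$. Hence

$$
\|x_j-\tilde x_j\|^2=\langle x_1-\tilde x_1,x_2-\tilde x_2\rangle\le\langle x_1,x_2\rangle. \tag{4.5}
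$$

A problem has *quadratic growth* at $x^*$ if, at nearby feasible points, its objective exceeds its value at $x^*$ by at least a positive multiple of $\|x-x^*\|^2$.

**Theorem 4.2** *Let MPCC-LICQ hold at a feasible point $x^*$ of (1.1). The following are equivalent.*

1. *Problem (1.1) has quadratic growth at $x^*$.*
2. *The point $x^*$ is strongly stationary, and $Q(d)>0$ for all nonzero critical directions.*
3. *Problem (2.1) has quadratic growth at $x^*$ for some $\Pi\in\operatorname{int}K$.*

*In that case, every $\Pi=w^*+\pi e$ with $\pi$ sufficiently large has property 3.*

**Proof.** Statement 3 implies 1 because the penalty vanishes on the feasible set of (1.1).

*1 implies 2.* Let $x^*$ be any local minimizer. By (4.4), each $d=Jp+h\in\ker\nabla c(x^*)$, with $h_1,h_2$ complementary in $K\cap V_{00}$, is tangent to a feasible curve. Thus $\langle\nabla f(x^*),d\rangle\ge0$.

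Taking $h=0$ gives weak stationarity. Taking one $h_j$ arbitrary and the other zero, with $p$ supplied by MPCC-LICQ, gives $[\sigma_j]_{00}\in K$. Lemma 4.1 now shows that $Q\ge0$ on critical directions. Under quadratic growth the inequality is strict for $d\ne0$.

*2 implies 3.* Suppose that quadratic growth fails for $w^*+ke$ for every $k$. There are then points $x^k=x^*+t_kd^k$, feasible for (2.1), with $t_k\downarrow0$, $d^k\to d$ and $\|d\|=1$, such that

$$
\sum_j\langle\nu_j,x_j^k\rangle+\tfrac12t_k^2\nabla^2_{xx}\mathcal L_{w^*}[d,d]+k\langle x_1^k,x_2^k\rangle\le o(t_k^2). \tag{4.6}
$$

Here $\nu_j=[\sigma_j]_{00}\in K$. The first and last terms on the left are nonnegative. Therefore $\langle x_1^k,x_2^k\rangle=o(t_k^2)$ and $\langle\nu_j,d_j\rangle=0$. Also, $\nabla c(x^*)d=0$ and $h_j:=[d_j]_{00}\in K$.

By (4.5), $\tilde x_j^k=x_j^*+t_k\tilde d_j^k$ with $\tilde d_j^k\to d_j$. Complementarity gives

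$$
L_2\tilde d_1^k+L_1\tilde d_2^k+t_k\,\tilde d_1^k\circ\tilde d_2^k=0. \tag{4.7}
$$

Thus $L_2d_1+L_1d_2=0$, and $d-h\in T$ by (3.1). In particular, $[d_1]_{02}=[d_2]_{01}=0$. Pairing (4.7) with $e_0$ and dividing by $t_k$ yields, in the limit,

$$0=\langle e_0\circ d_1,d_2\rangle=\langle h_1,h_2\rangle.$$

Hence $d$ is critical.

Finally, put $a=L_j^\dagger d_j$. Since $e^{-t_kL(a)}\nu_j\in K$ and $\nu_j\circ x_j^*=0$,

$$
\begin{aligned}
0&\le\langle e^{-t_kL(a)}\nu_j,x_j^k\rangle\\
&=\langle\nu_j,x_j^k\rangle-t_k^2\langle L(\nu_j)a,d_j\rangle+\tfrac12t_k^2\langle L(\nu_j)a,L_ja\rangle+o(t_k^2)\\
&=\langle\nu_j,x_j^k\rangle-\tfrac12t_k^2\langle d_j,L(\nu_j)L_j^\dagger d_j\rangle+o(t_k^2).
\end{aligned}
$$

Substitution in (4.6) gives $Q(d)\le0$, a contradiction. Increasing $\pi$ preserves quadratic growth and eventually puts $w^*+\pi e$ in $\operatorname{int}K$. □

No form of strict complementarity was used. The bilinear penalty may take negative values on $K\times K$, and the next result shows that this is unavoidable.

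**Proposition 4.3** *Let $x^*$ be weakly stationary and satisfy MPCC-LICQ.*

1. *If $x^*$ is a local minimizer of (2.1), then $[\Pi]_{12}=[w^*]_{12}$.*
2. *Suppose $[\sigma_1]_{12}\ne0$. Let $\varphi(x_1,x_2)$ be a $C^1$ function that is nonnegative on $K\times K$ and zero at $(x_1^*,x_2^*)$. Then $x^*$ is not a local minimizer of $f+\varphi$ on the feasible set of (2.1).*

**Proof.** For $b\in V_{12}$, apply (4.4) to $\xi(t)=(x_0^*,e^{tL(b)}x_1^*,x_2^*)$. The resulting curve is feasible for (2.1) for both signs of $t$.

Along it, the objective of (2.1) has derivative $\langle\sigma_1+L_2\Pi,L_1b\rangle$ at zero. Since $L_1,L_2$ are invertible on $V_{12}$, Part 1 follows. The derivative of $\varphi$ is zero because $\varphi$ is minimal at $t=0$. The derivative of $f$ is $\langle\sigma_1,L_1b\rangle$, which is nonzero for some $b$. This proves Part 2. □

### 4.2 Superlinear Convergence

**Definition 4.4** *A weakly stationary point is regular if MPCC-LICQ holds, both corner multipliers are positive definite in $V_{00}$, and $Q$ is positive definite on $T\cap\ker\nabla c(x^*)$.*

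This parallels Assumptions 4.2 of [9] and allows any corner space $V_{00}$. At a regular point, (4.3) forces $h=0$, so all three statements of Theorem 4.2 hold.

Let $\Pi^*=w^*+e$, let $\nu_j^*$ be given by (4.2) with $\pi=1$, and put $z^*=(x^*,\lambda^*,\nu_1^*,\nu_2^*,\Pi^*)$.

**Lemma 4.5** *If $x^*$ is regular, then $F'(z^*;\Pi^*)$ is nonsingular.*

**Proof.** Each $\nu_j^*$ is positive definite in $U_j$. Hence $M=P(\nu_1^*)+P(\nu_2^*)$ has kernel $V_{12}$ and range $V_{12}^\perp$. A null vector $(d,\dot\lambda,\dot\nu_1,\dot\nu_2,\dot\Pi)$ satisfies $\nabla c(x^*)d=0$ and

$$
\nabla^2_{xx}\mathcal L_{\Pi^*}d-\nabla c(x^*)^T\dot\lambda+(0,\ L_2\dot\Pi-\dot\nu_1,\ L_1\dot\Pi-\dot\nu_2)=0, \tag{4.8a}
$$

$$
L_j\dot\nu_j+L(\nu_j^*)d_j=0, \tag{4.8b}
$$

$$
L_2d_1+L_1d_2=M\dot\Pi. \tag{4.8c}
$$

Projecting (4.8b) onto $U_j$ shows that $d_j\perp U_j$. The left side of (4.8c) then lies in $V_{12}$, so both sides vanish. Thus $d\in T$ and $\dot\Pi\in V_{12}$.

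By (4.8b),

$$-\langle\dot\nu_j,d_j\rangle=\langle d_j,L(\nu_j^*)L_j^\dagger d_j\rangle.$$

Pairing (4.8a) with $d$ therefore gives $Q_1(d)=0$. Hence $d=0$ and $\dot\nu_j\in U_j$.

The last term of (4.8a) is now orthogonal to $T$, so MPCC-LICQ gives $\dot\lambda=0$. It follows that $\dot\nu_1=L_2\dot\Pi\in U_1\cap V_{12}=\{0\}$. Therefore $\dot\Pi=0$ and $\dot\nu_2=0$. □

The following theorem assumes neither a sufficiently large penalty parameter nor accurate multiplier estimates.

**Theorem 4.6** *Let $x^*$ be regular. If Step 1 returns $x^k$ sufficiently close to $x^*$, with $\epsilon^k$ sufficiently small, then all subsequent Newton steps are accepted. The iterates $z$ converge with Q-order at least $1+\delta$, and their primal limit is $x^*$.*

**Proof.** *Accuracy of the Reset.* Consider any sequence of outputs of Step 1 with $x^k\to x^*$ and $\epsilon^k\to0$. The proof of Theorem 3.4 shows that $\lambda^k\to\lambda^*$, that $\rho^k$ is bounded, and that $[\rho_j^k]_{00}\to[\sigma_j]_{00}$. By (3.6), $x_1^k\circ\rho_1^k=x_2^k\circ\rho_2^k$. Hence (4.5) gives

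$$
\tilde x_1^k\circ\rho_1^k-\tilde x_2^k\circ\rho_2^k=O\big((\epsilon^k)^{1/2}\big). \tag{4.9}
$$

Let $\zeta^k\to0$ be an eigenvalue of $x_1^k-x_2^k$, with primitive idempotent $u^k$. Every limit point of $u^k$ lies in $V_{00}$. Both numbers $\langle u^k,\rho_j^k\rangle$ are therefore eventually bounded below by a positive constant. Pairing (4.9) with $u^k$ gives $\zeta^k=O((\epsilon^k)^{1/2})$.

Thus Step 2 eventually discards exactly the eigenvalues that tend to zero. We obtain $s^k\to x_1^*+x_2^*$, and the nonzero eigenvalues of $L(s^k)$ stay away from zero. Consequently $L(s^k)^\dagger\to(L_1+L_2)^\dagger$, and the reset values $(z,\bar\Pi)$ tend to $(z^*,\Pi^*)$. It remains to analyze Step 3 near this pair.

*Newton Estimates.* For $\bar\Pi$ near $\Pi^*$, define $\hat z=(x^*,\lambda^*,\hat\nu_1,\hat\nu_2,\hat\Pi)$ by

$$
\hat\Pi=\bar\Pi+[\Pi^*-\bar\Pi]_{12},\qquad
\hat\nu_1=\nu_1^*+L_2(\hat\Pi-\Pi^*),\qquad
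\hat\nu_2=\nu_2^*+L_1(\hat\Pi-\Pi^*).
$$

Then $\hat\nu_j\in U_j$ and $\hat\Pi-\bar\Pi\in V_{12}$, so $F_0(\hat z;\bar\Pi)=0$. Also, $\hat z\to z^*$ as $\bar\Pi\to\Pi^*$.

By Lemma 4.5, the inverse Jacobians are uniformly bounded nearby. They pass the test of Step 3 when $\epsilon^k$ is small. Put $\eta=\|z-\hat z\|$, which is positive because $x_1,x_2$ are interior. The function $r$ is Lipschitz and vanishes at $\hat z$. With uniform constants, $\|F_0(z;\bar\Pi)\|$ and $r(z)$ are thus of exact order $\eta$, and $\mu$ is of exact order $\eta^{1+\delta}$. Therefore

$$
\|z^+-\hat z\|=O(\eta^2+\mu)=O(\eta^{1+\delta}),
$$

and $r(z^+)\le r(z)/2$ for small $\eta$.

*Interiority.* The Newton equations give

$$x_j^+\circ\nu_j^+=\mu e+O(\eta^2)\in\operatorname{int}K.$$

The sum $x_j^++\nu_j^+$ is also interior, since it is close to $x_1^*+x_2^*+[\sigma_j]_{00}$. Let $\alpha$ be an eigenvalue of $x_j^+$ with primitive idempotent $u$. Pairing these two interior elements with $u$ gives

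$$\alpha\langle u,\nu_j^+\rangle>0,\qquad \alpha+\langle u,\nu_j^+\rangle>0.$$

Hence $\alpha>0$ and $x_j^+\in\operatorname{int}K$. The same argument applies to $\nu_j^+$. The step is accepted, and the result follows by induction. □

## 5 Convergence for Almost Every Problem

For $(v,b)\in\mathcal X\times\mathbb R^m$, let $\mathrm P(v,b)$ denote (1.1) with objective $f(x)-\langle v,x\rangle$ and equality constraint $c(x)=b$.

**Lemma 5.1** *Let $f,c$ be $C^\infty$. For almost every $(v,b)$, MPCC-LICQ holds at all feasible points of $\mathrm P(v,b)$. Moreover, at every weakly stationary point:*

1. *$Q$ is nondegenerate on $T\cap\ker\nabla c$;*
2. *both corner multipliers are invertible in $V_{00}$;*
3. *$[\sigma_1]_{12}\ne0$, unless $V_{12}=\{0\}$.*

**Proof.** Every complementary pair can be scaled to a pair of orthogonal idempotents. The automorphisms of a simple algebra act transitively on its Jordan frames [5, Theorem IV.2.5]. The complementary pairs therefore form finitely many $G$-orbits.

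Let $\mathcal M$ be the product of $\mathbb R^n$ with one orbit, viewed as an immersed manifold. Its tangent space contains $T$. Conversely, a tangent vector satisfies $L_2d_1+L_1d_2=0$ and $\pm[d_j]_{00}\in K$, so it lies in $T$ by (3.1). Sard's theorem for $c|_{\mathcal M}$ gives MPCC-LICQ for almost every $b$.

Let $\mathcal N$ be the normal bundle of $\mathcal M$, and consider

$$
\Phi:\mathcal N\times\mathbb R^m\to\mathcal X\times\mathbb R^m,\qquad
\Phi(x,\sigma,\lambda)=\big(\nabla f(x)-\nabla c(x)^T\lambda-\sigma,\ c(x)\big).
$$

The domain and target have equal dimension. The preimage of $(v,b)$ consists of the weakly stationary points in $\mathcal M$, with their multipliers.

At such a point, Lemma 4.1 identifies $Q$ with the Hessian of the perturbed Lagrangian restricted to $\mathcal M$. Suppose that $Q$ has a null vector $d\ne0$ on $T\cap\ker\nabla c$. Its bilinear form then satisfies $Q(d,\cdot)=\dot\lambda^T\nabla c(\cdot)$ on $T$ for some $\dot\lambda$. Move $(x,\lambda)$ in $\mathcal M\times\mathbb R^m$ with velocity $(d,\dot\lambda)$, and let $\sigma(t)$ be the normal part of the Lagrangian gradient. The tangential part is $o(t)$, so $\Phi$ has zero derivative along this curve. Thus Part 1 holds at all regular values of $\Phi$, and Sard's theorem applies.

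Each fiber $T^\perp$ contains $\{0\}\times V_{00}\times V_{00}$ and all vectors $(0,L_2a,L_1a)$ with $a\in V_{12}$. The multipliers violating Part 2 or Part 3 therefore form a null set in each fiber. By Fubini's theorem they form a null subset of the domain of $\Phi$. Its image is also null. □

**Theorem 5.2** *Let $K$ be a symmetric cone and let $f,c$ be $C^\infty$. For almost every $(v,b)$, problem $\mathrm P(v,b)$ has the following properties.*

1. *Every local minimizer is regular and is a strict local minimizer of (2.1) for some $\Pi\in\operatorname{int}K$.*
2. *If $x_1^*$ and $x_2^*$ are both nonzero in some simple factor at a local minimizer, then no nonnegative $C^1$ penalty vanishing on complementary pairs is exact there.*
3. *Consider any run of Algorithm I in which Step 1 is always completed and its outputs $x^k$ are bounded. Step 1 is executed only finitely often. From then on, each iteration is one full Newton step that keeps $x_j,\nu_j$ interior. The iterates $z$, including the penalty $\Pi$, converge with Q-order at least $1+\delta$. Their primal limit is a strongly stationary, strict local minimizer.*

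**Proof.** Take $(v,b)$ as in Lemma 5.1. Every strongly stationary point with $\kappa=0$ is then regular. The proof of Theorem 4.2 shows that local minimizers have these two properties, and that theorem gives Part 1. Part 2 follows from Lemma 5.1 and Proposition 4.3.

Suppose that Step 1 is executed infinitely often. Its outputs have a limit point, which is strongly stationary with $\kappa=0$ by Theorem 3.4. That point is regular. By Theorem 4.6, some execution of Step 3 never ends, a contradiction.

Hence there is a last execution of Step 1. Proposition 3.5 gives the rate and a strongly stationary limit with $\kappa=0$. This limit is regular, so it is a strict local minimizer. □

Finally, exactness does not extend to all convex cones. We use two known facts about a proper cone $K$.

- The form $\langle Ax_1,x_2\rangle$ vanishes whenever $K\ni x_1\perp x_2\in K^*$ if and only if $A$ belongs to the Lie algebra $\mathfrak g$ of the automorphism group of $K$ [6].
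- A convex body with smooth boundary of positive curvature, whose projective automorphism group is noncompact, is an ellipsoid [14].

**Proposition 5.3** *Let $K$, of dimension at least three, be the cone over a convex body with $C^\infty$ boundary of positive curvature. Suppose that $K$ is not linearly isomorphic to a second-order cone. Then some quadratic function has quadratic growth at a point of $\{K\ni x_1\perp x_2\in K^*\}$ where no bilinear penalty vanishing on this set is exact.*

**Proof.** The projective automorphism group is compact. It therefore acts by isometries, with a fixed point, on a suitable cross-section of $K$. If it were transitive on the boundary, that section would be a ball. Hence some orbit in the connected manifold $\partial K\setminus\{0\}$ is not open.

Choose $x_1^*$ in that orbit and an inward normal $x_2^*$. There is $\sigma_2\perp x_2^*$ with $\sigma_2\notin\mathfrak gx_1^*$. Near $x^*=(x_1^*,x_2^*)$, the complementary pairs form the smooth manifold of boundary points and their inward normals. Since $\sigma_2\perp x_2^*$, we can choose $\sigma_1$ so that $\sigma=(\sigma_1,\sigma_2)$ is normal to this manifold. The function

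$$f(x)=\langle\sigma,x-x^*\rangle+C\|x-x^*\|^2$$

has quadratic growth on it for large $C$. If $\langle Ax_1,x_2\rangle$ were exact, optimality in $x_2$ would give $\sigma_2+Ax_1^*\in\mathbb R_+x_1^*$. Since $A$ and the identity lie in $\mathfrak g$, this contradicts the choice of $\sigma_2$. □

## 6 Conclusions

The interior-penalty approach works for every symmetric cone once the penalty parameter is allowed to be an element of the Jordan algebra. A scalar parameter generically fails at minimizers where both members of a pair are nonzero in one simple factor. The last row of (2.2) supplies the missing block of the penalty, and the invariance identity (3.7) controls the limit points even when the scalar part of the penalty is large.

The convergence theorem assumes that the barrier steps succeed and remain bounded, so it does not exclude failure of an inner solver at a locally infeasible point. We have not tested the method numerically. A superlinear rate with singular corner multipliers, where the penalty is still exact by Theorem 4.2, is not established here.
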